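\documentclass[10pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W}
\newcommand{\D}{\mathcal D}
\newcommand{\Law}{\mathcal L}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Poly}{\operatorname{Poly}}
\renewcommand{\d}{\,\mathrm d}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}{Assumption}

\title{Stochastic Samplers for Diffusion Models without Dissipativity:\\ The Poincar\'e Constant Governs Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

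\begin{abstract}
Pfarr, Timofte and Werner bound the 2-Wasserstein error of a large class of stochastic samplers by the sum of an initialization, a score-matching and a discretization error. Their prefactor is exponential in the terminal time $T$. It becomes polynomial if the learned reverse drift is dissipative, a condition that for the true score excludes multimodal data. We remove dissipativity. For every scheme driven by the noise of the reverse SDE, with its output projected onto a ball, we show that local errors are amplified, to leading order, only by $\sqrt{C_P}$, where $C_P$ is the Poincar\'e constant of the data. This factor does not depend on $T$, on the dimension or on the scheme. It is optimal up to a universal constant for every data distribution with Lipschitz scores, so the Poincar\'e inequality is both necessary and sufficient for stability uniformly in $T$. Consequently, schemes of order $\gamma$ reach accuracy $\zeta$ in $\tilde O(\zeta^{-1/\gamma})$ steps for Gaussian mixtures with common covariance and for log-concave and weakly log-concave data, with constants polynomial in the Lipschitz constant of the network. This covers stochastic Runge--Kutta schemes of order $1.5$. We also show that without the projection the exponential prefactor cannot be avoided.
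\end{abstract}

\section{Introduction}

A generative diffusion model produces samples by solving a learned stochastic differential equation (SDE) numerically \cite{Song}. Its error depends on how large the errors of the individual steps are and on how much the remaining dynamics amplify them. The first question is answered by Taylor expansion. The second is usually answered by Gronwall's inequality, which is exponentially costly unless nearby trajectories contract. A sampler for multimodal data has to separate nearby trajectories, so contraction fails in the cases of greatest interest. This paper determines the amplification without it.

\subsection{Background}
The data distribution $p_0$ on $\R^d$ is noised by the forward SDE
\[
 \d x_\tau=-f(\tau)x_\tau\d\tau+g(\tau)\d W_\tau,\qquad x_0\sim p_0 .
\]
Given $x_0$, the variable $x_\tau$ has law $\mathcal N(a_\tau x_0,\sigma_\tau^2I_d)$, where $a_\tau=\exp(-\int_0^\tau f)$ and $\sigma_\tau^2=a_\tau^2\int_0^\tau g^2/a^2$. Let $p_\tau$ be the density of $x_\tau$, let $s(\tau,\cdot)=\nabla\log p_\tau$ be the score, and put $\bar g(t)=g(T-t)$. The reversed process $y_t=x_{T-t}$ solves
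\begin{equation}\label{eq:true}
 \d y_t=\big[f(T-t)y_t+\bar g(t)^2s(T-t,y_t)\big]\d t+\bar g(t)\d W_t .
\end{equation}
A sampler replaces $s$ by a network $s_\theta$ and $p_T$ by a known law $\nu_0$, usually $\mathcal N(0,\sigma_T^2I_d)$. It then discretizes
\begin{equation}\label{eq:learned}
 \d y^\theta_t=\mu(t,y^\theta_t)\d t+\bar g(t)\d W_t,\qquad \mu(t,x)=f(T-t)x+\bar g(t)^2s_\theta(T-t,x),\qquad y^\theta_0\sim\nu_0 .
\end{equation}
Pfarr, Timofte and Werner \cite{PTW} treat a whole class of discretizations, the iterative-wise general strong schemes (IGSS) of order $\gamma$. For step size $h$, $L_2$ score error $\varepsilon$ and an assumed bound $B_{\rm init}(T)$ on the initialization error, their Theorem 2.1 reads
\begin{equation}\label{eq:PTW}
 \W_2\big(\Law(\bar y_K),p_0\big)=O\big(e^{\Poly(T)}(B_{\rm init}(T)+h^\gamma+\varepsilon)\big).
\end{equation}
Since $T$ has to grow as the accuracy increases, this gives no polynomial complexity. Their Theorem 2.2 replaces $e^{\Poly(T)}$ by $\Poly(T)$ under the dissipativity condition
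\begin{equation}\label{eq:diss}
 \langle\mu(t,x)-\mu(t,x'),x-x'\rangle\le-\lambda\|x-x'\|^2\qquad\text{for some }\lambda>0\text{ and all }t,x,x'.
\end{equation}
For the true score, \eqref{eq:diss} requires every $p_\tau$ to be strongly log-concave.

\subsection{Related Works}
\paragraph{Wasserstein bounds beyond log-concavity.}
Gentiloni-Silveri and Ocello \cite{GO} analyze the Euler--Maruyama (EM) scheme for weakly log-concave data, for which the reverse drift contracts outside a time window of fixed length. The closest recent result is due to Zhang, Pang and Wang \cite{ZPW}. For the same class they obtain $\tilde O(\sqrt d/\zeta)$ steps for EM and $\tilde O(\sqrt d/\zeta^{2/3})$ steps for the Poisson midpoint method. Their bounds carry an exponential factor for the non-contractive window, and they note that guarantees for Runge--Kutta samplers beyond log-concavity are missing. Forgetting properties of the reverse chain are studied in \cite{Stras}. Runge--Kutta schemes for Langevin sampling beyond log-concavity are studied in \cite{YW}.

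\paragraph{Local error analysis.}
Splitting local errors into a mean and a fluctuation goes back to Milstein \cite{MT}. Our main device is to steer one process towards another and to pay for the steering by a change of measure. This is the generalized coupling method \cite{HMS,KS}. Altschuler and Chewi \cite{AC} combined such shifts with local errors to obtain bounds in KL divergence, and \cite{ZHH} applied their framework to a randomized midpoint sampler for diffusion models. Lemma~\ref{lem:shadow} is a variant of their idea. Their framework needs a regularity estimate for the transition kernel of the scheme. Ours needs none, and it uses local errors only inside a ball.

\paragraph{Special-purpose samplers.}
Girsanov's theorem controls the score error in KL divergence without any contraction \cite{SDME,CCL}, and we use this fact. Algorithms based on rejection steps now reach accuracy $\zeta$ in KL or Hellinger distance with $\operatorname{polylog}(1/\zeta)$ score evaluations \cite{CCDR,Settle}, and exact simulation of multivariate diffusions is treated in \cite{BJL}. We do not improve on the query complexity of these algorithms. As in \cite{PTW}, our subject is a guarantee that holds for all consistent schemes at once.

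\subsection{Our Contribution}
Theorem~\ref{thm:main} replaces the Gronwall factor in \eqref{eq:PTW} by the square root of the Poincar\'e constant of the data. It needs neither \eqref{eq:diss}, nor an assumed initialization bound, nor any stability property of the scheme. It also admits remainders that are centered only with respect to earlier $\sigma$-algebras, the extension that \cite{PTW} identifies as necessary for multistep methods. For arbitrary data it gives a bound in $\W_1$.

Theorem~\ref{thm:lower} shows that the factor $\sqrt{C_P}$ is optimal for each individual data distribution. To our knowledge, this characterization of the stability constant is new. Corollary~\ref{cor:main} extends the polynomial bound and the complexity $\tilde O(\zeta^{-1/\gamma})$ of \cite{PTW} to all data satisfying a Poincar\'e inequality. In particular, it supplies the Runge--Kutta guarantee noted as missing in \cite{ZPW}, for a strictly larger class of data.

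The price is a final projection of the sample onto a ball, which costs no score evaluation. Proposition~\ref{prop:proj} shows that some such safeguard is necessary.

\subsection{Notation and Problem Setup}
We write $\|\cdot\|$ for the Euclidean norm, $\|X\|_q=(\E\|X\|^q)^{1/q}$, $m=\|x_0\|_2$ and $M_g=\sup_{[0,T]}|g|$. The projection onto the centered ball of radius $r$ is $\Pi_r$. The Hellinger distance is defined by $H(\nu,\pi)^2=\int(\sqrt{\d\nu}-\sqrt{\d\pi})^2$, so that $\mathrm{TV}\le H\le\sqrt{\KL}$. The Poincar\'e constant $C_P(\pi)\in[0,\infty]$ is the smallest number with
\[
 \Var_\pi\varphi\le C_P(\pi)\int\|\nabla\varphi\|^2\d\pi\qquad\text{for all }\varphi\in C_c^\infty(\R^d),
\]
and $C_P=C_P(p_0)$. The symbol $\Poly(\cdot)$ denotes a polynomial in the listed arguments. For a fixed method, its coefficients may depend polynomially on $d$ and on the constants in the assumptions.

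Let $W$ be a Wiener process for a filtration $(\F_t)$. Fix a grid $0=t_0<\dots<t_K=T$, and let $\eta_k=\int_{t_k}^{t_{k+1}}\bar g^2\d t$ be the variance injected in step $k$. A \emph{scheme} is any sequence of $\F_{t_k}$-measurable random vectors $\bar y_k$ with $\bar y_0\sim\nu_0$. Let $X^k$ solve the SDE in \eqref{eq:learned} on $[t_k,t_{k+1}]$ with $X^k_{t_k}=\bar y_k$. The \emph{local error} is
\[
 \rho_k=\bar y_{k+1}-X^k_{t_{k+1}} .
\]

\begin{defi}\label{def:split}
Let $R\in(0,\infty]$ and $J\in\mathbb N_0$, and put $N=K\wedge\min\{k:\|\bar y_k\|>R\}$. A \emph{splitting} with radius $R$ and lag $J$ consists of square integrable, $\F_{t_{k+1}}$-measurable vectors $\xi_k,b_k$, $0\le k<K$, such that
\[
 \rho_k=\xi_k+b_k\ \text{ on }\{k<N\},\qquad \E\big[\xi_k\mid\F_{t_{\max(k-J,0)}}\big]=0 .
\]
With $\kappa$ from Assumption~\ref{ass:lip} below, its \emph{defect} in $L_q$, $q\ge2$, is
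\[
 \D_q=\Big(\sum_{k<K}\kappa\|\xi_k\|_q^2+\frac{\|b_k\|_q^2}{\eta_k}\Big)^{1/2}.
\]
A method has \emph{local order} $\gamma$ if, on uniform grids with $h\le1/\Poly(T)$ and for every $R\ge1$, it has a splitting of fixed lag with $\|\xi_k\|_2\le\Poly(T,R)h^{\gamma+1/2}$ and $\|b_k\|_2\le\Poly(T,R)h^{\gamma+1}$.
\end{defi}

The defect only adds up local errors and contains no propagation factor.

\section{Assumptions and Main Result}

\subsection{Assumptions and Discussion}
\begin{assumption}[data and score]\label{ass:data}
The functions $f,g$ are continuous, $m<\infty$, the process $y_t=x_{T-t}$ is a weak solution of \eqref{eq:true}, and
\[
 \delta^2:=\KL(p_T\|\nu_0)+\frac12\int_0^Tg(\tau)^2\,\E\|s(\tau,x_\tau)-s_\theta(\tau,x_\tau)\|^2\d\tau<\infty .
\]
\end{assumption}

\begin{assumption}[Lipschitz drift]\label{ass:lip}
The drift $\mu$ is measurable, $\mu(\cdot,0)$ is bounded, and for some $\kappa>0$,
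\[
 \|\mu(t,x)-\mu(t,x')\|\le\kappa\,\bar g(t)^2\|x-x'\|\qquad\text{for all }t,x,x'.
\]
\end{assumption}

\begin{description}
\item[On Assumption \ref{ass:data}:] Time reversal holds under mild conditions \cite{HP} and is also the starting point of \cite{PTW}. The score error is measured along the forward process, as in training. Suppose that it is at most $\varepsilon$ in $L_2$ at all times and that $\nu_0=\mathcal N(0,\sigma_T^2I_d)$. Convexity of $\KL$ then gives
\begin{equation}\label{eq:delta}
 \delta\le m\,a_T/\sigma_T+M_g\sqrt T\,\varepsilon .
\end{equation}
The first term also tends to zero for variance exploding schedules, which the full bound of \cite{PTW} does not cover.
\item[On Assumption \ref{ass:lip}:] One may take $\kappa=\sup|f|/g^2+\operatorname{Lip}(s_\theta)$, or any larger number. The ratio $f/g^2$ equals $1/2$ for the variance preserving and Ornstein--Uhlenbeck (OU) schedules, and $0$ for variance exploding ones. The drift may be expansive anywhere and at any time.
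\end{description}

\subsection{Main Result}
Two tail terms appear below. They depend only on the data and the forward process:
\[
 \Theta_r=\big\|(\|x_0\|-r)_+\big\|_2,\qquad \pi_R=\P\Big(\max_{k\le K}\|x_{T-t_k}\|>R/2\Big).
\]

\begin{thm}[Upper bound]\label{thm:main}
Let Assumptions~\ref{ass:data} and~\ref{ass:lip} hold, and let $0<\kappa\eta_k\le1$ for all $k$. Consider any scheme with a splitting of radius $R\ge\kappa^{-1/2}$ and lag $J$, and let $r>0$ and $q\ge2$.
\begin{enumerate}
\item[(a)] For every data distribution,
\[
 \W_1\big(\Law(\Pi_r\bar y_K),p_0\big)\le C(\kappa^{-1/2}+r)\D_2+Cr(\delta+\pi_R)+\Theta_r .
\]
\item[(b)] If $C_P<\infty$, then
\[
 \W_2\big(\Law(\Pi_r\bar y_K),p_0\big)\le C\big(\sqrt{C_P}+\kappa^{-1/2}\big)\D_2+C\big(\sqrt{C_P}+r\big)\delta+C_q\,r\,\D_q^{q/2}+Cr\sqrt{\pi_R}+\Theta_r .
\]
\end{enumerate}
The constant $C$ depends only on $J$, and $C_q$ only on $J$ and $q$.
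\end{thm}

For $q>2$ the third term in (b) is of higher order in the local errors. The next result shows that the first term cannot be improved.

\begin{thm}[Lower bound]\label{thm:lower}
Take the OU schedule $f\equiv1$, $g\equiv\sqrt2$, with $s_\theta=s$ and $\nu_0=p_T$, so that $\delta=0$. Let Assumptions~\ref{ass:data} and~\ref{ass:lip} hold for every $T$. Let $\gamma>0$ and $0<M<C_P\le\infty$. For every sufficiently large $T$ there are $c,r_0>0$ and a one-step method with the following properties on uniform grids. It has a splitting with $R=\infty$, $J=0$ and $\D_q=O(h^\gamma)$ for all $q$. For all small $h$ and all $r\in[r_0,\infty]$,
\[
 \W_2\big(\Law(\Pi_r\bar y_K),p_0\big)\ge\max\big\{\sqrt M\,\D_2,\ c\,h^\gamma\big\}.
\]
\end{thm}

\begin{rem}[The two bounds match]
Let $C_P<\infty$ and $\delta=0$, and consider any method with $R=\infty$ and $\D_4=O(h^\gamma)$. Choose $\kappa\ge1/C_P$, $q=4$ and $r=m+4\gamma\sqrt{C_P}\log(1/h)$. By \eqref{eq:conc} below, Theorem~\ref{thm:main}(b) bounds the error by $C\sqrt{C_P}\,\D_2+o(h^\gamma)$. Hence the best stability constant that is valid for all $T$ and all such methods equals $\sqrt{C_P}$ up to a universal factor. If $C_P=\infty$, there is no such constant.
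\end{rem}

We now specialize to the form of \eqref{eq:PTW}.

\begin{cor}[Polynomial bound without dissipativity]\label{cor:main}
Let Assumptions~\ref{ass:data} and~\ref{ass:lip} hold with $C_P<\infty$, $f\ge0$ and $\nu_0=\mathcal N(0,\sigma_T^2I_d)$. Let $\kappa$, $M_g$ and $\sup1/|g|$ be at most $\Poly(T)$, and let the $L_2$ score error be at most $\varepsilon$ at all times. For $\zeta\in(0,1/2]$ put
\[
 r=1+m+2\sqrt{C_P}\log(1/\zeta),\qquad R=2r+2M_g\sqrt T\Big(\sqrt d+\sqrt{2\log((K+1)/\zeta^2)}\Big).
\]
Then every method of local order $\gamma$ satisfies, for $h\le1/\Poly(T)$,
\[
 \W_2\big(\Law(\Pi_r\bar y_K),p_0\big)\le Cr\Big(\Poly(T,R)\,h^\gamma+M_g\sqrt T\,\varepsilon+\frac{m\,a_T}{\sigma_T}+\zeta\Big).
\]
If $a_T/\sigma_T$ decays exponentially in $T$, then accuracy $\zeta$ is reached with $T=O(\log(1/\zeta))$, $\varepsilon=\zeta/\operatorname{polylog}(1/\zeta)$ and $K=\tilde O(\zeta^{-1/\gamma})$.
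\end{cor}

\begin{rem}[Admissible data]
The constant $C_P$ is finite for all log-concave laws \cite{Bob} and for Gaussian convolutions of compactly supported laws \cite{BGMZ}. It is also finite for weakly log-concave laws, by the contraction estimate of \cite{Eb}. So the multimodal test problem of \cite{PTW} is covered, and so are laws with exponential tails, which are not weakly log-concave. For well separated modes $C_P$ is exponentially large. By Theorem~\ref{thm:lower}, this is a property of the problem and not of the proof. Table~\ref{tab} compares the results.
\end{rem}

\begin{rem}[Relation to the dissipative case]\label{rem:diss}
Theorem~\ref{thm:main}(b) remains true if $C_P$ is replaced by $C_P(\tilde p)$ and $\delta$ by $\delta+H(p_0,\tilde p)$, for any law $\tilde p$. Under \eqref{eq:diss} with Gaussian initialization one can take $\tilde p=\Law(y^\theta_T)$. Then $H(p_0,\tilde p)\le\delta$, and the usual gradient estimate gives $C_P(\tilde p)\le\sigma_T^2+M_g^2/(2\lambda)$. Thus the dissipative setting is included whenever $g$ is bounded below, up to the projection and its tail terms.
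\end{rem}

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Reference & Samplers & Stability hypothesis & $K$\\
\midrule
\cite[Thm.~2.1]{PTW} & IGSS of order $\gamma$ & none & no polynomial bound\\
\cite[Thm.~2.2]{PTW} & IGSS of order $\gamma$ & dissipative network & $\tilde O(\zeta^{-1/\gamma})$\\
\cite{GO} & EM & weakly log-concave data & $\tilde O(\zeta^{-2})$\\
\cite{ZPW} & EM; Poisson midpoint & weakly log-concave data & $\tilde O(\zeta^{-1})$; $\tilde O(\zeta^{-2/3})$\\
\midrule
Corollary~\ref{cor:main} & local order $\gamma$, projected output & Poincar\'e inequality & $\tilde O(\zeta^{-1/\gamma})$\\
\bottomrule
\end{tabular}
\caption{Number of steps for $\W_2$ accuracy $\zeta$. The smoothness and score error assumptions differ between the rows.}\label{tab}
\end{table}

For the unprojected output, the bounds above hold with the extra term $\|(\|\bar y_K\|-r)_+\|_2$. This term can be exponentially large.

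\begin{prop}[The projection is needed]\label{prop:proj}
Let $d=1$ and $p_0=\mathcal N(0,1)$, and take the OU schedule with $\nu_0=\mathcal N(0,\sigma_T^2)$. For every $\varepsilon>0$ there are $c>0$ and a smooth, time-independent, $1$-Lipschitz network with score error at most $\varepsilon$ such that
\[
 \W_2\big(\Law(y^\theta_T),p_0\big)\ge c\,e^T-1\qquad\text{for all }T\ge1 .
\]
The hypotheses of \cite[Theorem 2.1]{PTW} hold with constants independent of $T$. So the prefactor in \eqref{eq:PTW} cannot be made polynomial.
\end{prop}

\section{Explicit Schemes}\label{sec:schemes}
We use the It\^o--Taylor notation of \cite[Chapter 5]{KP} for the SDE \eqref{eq:learned}. A multi-index $\alpha$ has length $l(\alpha)$ and $n(\alpha)$ zero entries. It determines a multiple integral $I_\alpha$ over $[t_k,t_{k+1}]$ and a coefficient function $f_\alpha$. For $\gamma\in\frac12\mathbb N$, let
\[
 \mathcal A_\gamma=\{\alpha:\ l(\alpha)+n(\alpha)\le2\gamma\ \text{ or }\ l(\alpha)=n(\alpha)=\gamma+\tfrac12\},
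\]
and let $\mathcal B_\gamma$ be its remainder set.

\begin{assumption}[smoothness]\label{ass:smooth}
The functions $f_\alpha$ belong to $C^{1,2}$ for $\alpha\in\mathcal A_\gamma$, and $\|f_\alpha(t,x)\|\le\Poly(T)(1+\|x\|)$ for $\alpha\in\mathcal A_\gamma\cup\mathcal B_\gamma$. Moreover, $\kappa,M_g\le\Poly(T)$.
\end{assumption}

An IGSS of order $\gamma$ in the sense of \cite{PTW} has the form
\[
 \bar y_{k+1}=\bar y_k+\sum_{\alpha\in\mathcal A_\gamma,\ l(\alpha)\ge1}I_\alpha[g_{\alpha,k}]+R^M_k+R^D_k .
\]
Here $g_{\alpha,k}$ is $\F_{t_k}$-measurable, $R^M_k$ and $R^D_k$ are $\F_{t_{k+1}}$-measurable, $\E[R^M_k\mid\F_{t_k}]=0$, and
\begin{equation}\label{eq:igss}
 \|g_{\alpha,k}-f_\alpha(t_k,\bar y_k)\|_2\le ch^{\gamma-\phi(\alpha)/2},\qquad\|R^M_k\|_2\le ch^{\gamma+1/2},\qquad\|R^D_k\|_2\le ch^{\gamma+1}.
\end{equation}
The exponent is $\phi=2l-2$ if $l=n$, and $\phi=l+n-1$ otherwise. We call an IGSS \emph{polynomial on balls} if \eqref{eq:igss} holds with $c=\Poly(T,R)$ after each of the three variables is multiplied by $\mathbf 1_{\{\|\bar y_k\|\le R\}}$. This is weaker than the condition $c=\Poly(T)$ imposed in \cite[Theorem 2.2]{PTW}.

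\begin{thm}\label{thm:igss}
Under Assumptions~\ref{ass:lip} and~\ref{ass:smooth}, every IGSS of order $\gamma$ that is polynomial on balls has local order $\gamma$.
\end{thm}

\subsection{It\^o--Taylor Schemes, Euler--Maruyama and the Exponential Integrator}
The strong It\^o--Taylor schemes have $g_{\alpha,k}=f_\alpha(t_k,\bar y_k)$ and no remainder, so they are covered for every $\gamma$. As the noise is additive, EM is the case $\gamma=1$.

The exponential integrator solves \eqref{eq:learned} with $s_\theta$ frozen at $(T-t_k,\bar y_k)$. Suppose that $f,g$ are bounded and Lipschitz and that $s_\theta$ grows linearly, with constants $\Poly(T)$. For $h\le1/\Poly(T)$, the step then differs from the EM step by two terms. One is a Wiener integral with a deterministic integrand of size $\Poly(T)h$, and the other has size $\Poly(T)(1+\|\bar y_k\|)h^2$; see \cite[proof of Theorem 3.2]{PTW}. So it is an IGSS of order $1$ that is polynomial on balls.

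\begin{rem}[Dimension dependence]
The dimension does not enter Theorem~\ref{thm:main} explicitly. As an example, take EM with the OU schedule, $\kappa\ge1$ and $\mu\in C^{1,2}$. Suppose $\|\mu(t,0)\|\le\kappa\sqrt d$ and $\|f_{(0,0)}(t,x)\|\le\kappa(\sqrt d+\|x\|)$. It\^o's formula gives
\[
 \rho_k=-\int_{t_k}^{t_{k+1}}(t_{k+1}-t)\big(\sqrt2\,D\mu(t,X^k_t)\d W_t+f_{(0,0)}(t,X^k_t)\d t\big).
\]
Hence $\D_q\le C_q\kappa^{3/2}\sqrt T(\sqrt d+R)h$. If $m=O(\sqrt d)$ and $C_P,\kappa,T=O(1)$, the leading discretization term is $\tilde O(\sqrt d\,h)$, as in \cite{ZPW}.
\end{rem}

\subsection{The Explicit SRA Family}
Let $\Delta W=W_{t_{k+1}}-W_{t_k}$ and $Y=h^{-1}\int_{t_k}^{t_{k+1}}(W_t-W_{t_k})\d t$. R\"o\ss ler's schemes \cite{Ro} are
\begin{align*}
 H_i&=\bar y_k+\sum_{j<i}\big(hA_{ij}\,\mu(t_k+c_jh,H_j)+B_{ij}\,\bar g(t_k+\hat c_jh)Y\big),\\
 \bar y_{k+1}&=\bar y_k+\sum_i\big(hw_i\,\mu(t_k+c_ih,H_i)+(\beta_i\Delta W+\hat\beta_iY)\,\bar g(t_k+\hat c_ih)\big),
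\end{align*}
where $A$ and $B$ are strictly lower triangular and $c_i,\hat c_i\in[0,1]$. With $e=(1,\dots,1)^\top$, the order conditions are $c=Ae$ and
\begin{equation}\label{eq:oc}
 w^\top e=w^\top Be=\beta^\top e=\beta^\top\hat c=1,\quad w^\top c=\tfrac12,\quad w^\top(Be)^2=\tfrac32,\quad\hat\beta^\top e=0,\quad\hat\beta^\top\hat c=-1 .
\end{equation}

\begin{thm}\label{thm:sra}
Let Assumptions~\ref{ass:lip} and~\ref{ass:smooth} hold with $\gamma=3/2$. Let $\mu\in C^3$, with all derivatives up to order three bounded by $\Poly(T)(1+\|x\|)$. Then every such SRA scheme has local order $3/2$.
\end{thm}

Corollary~\ref{cor:main} therefore gives $K=\tilde O(\zeta^{-2/3})$ for this family. The sign condition $w_i\ge0$, which \cite{PTW} uses for its polynomial bound, is not required.

\appendix
\section{Proof of Theorem~\ref{thm:main}}

\subsection{Proof Idea}
We do not compare the scheme with the solution of \eqref{eq:learned} driven by the same noise, since the two may separate exponentially. We build a \emph{shadow} $Z$, which solves \eqref{eq:learned} with an extra drift that pulls it towards the scheme. The pull makes the difference contract, and its total energy is of order $\D_2^2$. By Girsanov's theorem, the law of $Z$ is then close to that of $y^\theta$, and hence to that of the true reverse process. This also shows that the scheme rarely leaves the ball of radius $R$, so no moment bound for the scheme is needed. Finally, the Poincar\'e inequality turns closeness of densities into closeness in $\W_2$.

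\subsection{Technical Lemmas}
Define $Z$ by $Z_0=\bar y_0$ and
\begin{equation}\label{eq:shadow}
 \d Z_t=\mu(t,Z_t)\d t+\bar g(t)(u_t\d t+\d W_t),
\end{equation}
where $u_t=2\kappa\bar g(t)(X^k_t-Z_t)\mathbf 1_{\{k<N\}}$ for $t\in[t_k,t_{k+1})$. On each step this is a Lipschitz SDE with adapted coefficients, so $Z$ is well defined. Put $D_k=\bar y_k-Z_{t_k}$ and $\mathcal E=\int_0^T\|u_t\|^2\d t$.

\begin{lem}[Shadowing]\label{lem:shadow}
For $q\ge2$ there is a constant $C_q$, depending only on $q$ and $J$, such that
\[
 \Big\|\max_{k\le N}\|D_k\|\Big\|_q\le C_q\kappa^{-1/2}\D_q,\qquad\big\|\sqrt{\mathcal E}\big\|_q\le C_q\D_q .
\]
\end{lem}
\begin{proof}
We may assume $\D_q<\infty$. Put $\lambda_k=\kappa\eta_k\in(0,1]$ and $v_k=\|\xi_k\|^2+\|b_k\|^2/\lambda_k$, and let
\[
 U=\max_{k\le N}\|D_k\|^2+\sum_{k<N}\lambda_k\|D_k\|^2,\qquad V=\sum_{k<K}v_k .
\]
Minkowski's inequality gives $\|V\|_{q/2}\le\D_q^2/\kappa$.

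\emph{One step.} Let $k<N$. The noise cancels in $\Delta_t=X^k_t-Z_t$, so that
\[
 \dot\Delta_t=\mu(t,X^k_t)-\mu(t,Z_t)-2\kappa\bar g(t)^2\Delta_t,\qquad\Delta_{t_k}=D_k .
\]
By Assumption~\ref{ass:lip}, $\frac{\mathrm d}{\mathrm dt}\|\Delta_t\|^2\le-2\kappa\bar g^2\|\Delta_t\|^2$ and $\|\dot\Delta_t\|\le3\kappa\bar g^2\|\Delta_t\|$. Therefore
\begin{equation}\label{eq:step}
 \|\Delta_t\|\le\|D_k\|,\qquad\|\Delta_{t_{k+1}}\|\le e^{-\lambda_k}\|D_k\|,\qquad\|\Delta_{t_{k+1}}-D_k\|\le3\lambda_k\|D_k\| .
\end{equation}
The first bound gives $\mathcal E\le4\kappa U$. So it suffices to prove $\|U\|_{q/2}\le C_q\|V\|_{q/2}$. Since $D_{k+1}=\Delta_{t_{k+1}}+\rho_k$ and $D_0=0$, we have $\|D_k\|\le\sum_{j<k}\|\xi_j+b_j\|$ for $k\le N$. In particular, $\|U\|_{q/2}<\infty$.

Expanding the square and using \eqref{eq:step}, we get
\[
 \|D_{k+1}\|^2\le e^{-2\lambda_k}\|D_k\|^2+2\langle D_k,\xi_k\rangle+2\|D_k\|\|b_k\|+6\lambda_k\|D_k\|\|\rho_k\|+\|\rho_k\|^2 .
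\]
We have $e^{-2\lambda_k}\le1-\frac34\lambda_k$ and $\|\rho_k\|^2\le2v_k$. By Young's inequality, the third and fourth terms are at most $\frac18\lambda_k\|D_k\|^2+8v_k$ and $\frac18\lambda_k\|D_k\|^2+144v_k$. Hence
\[
 \|D_{k+1}\|^2+\tfrac12\lambda_k\|D_k\|^2\le\|D_k\|^2+2\langle D_k,\xi_k\rangle+154\,v_k .
\]

\emph{Summation.} Let $\tilde D_k=D_k\mathbf 1_{\{k<N\}}$, which is $\F_{t_k}$-measurable, and let $\tilde D_k=0$ for $k<0$. Summing the last inequality gives
\begin{equation}\label{eq:U}
 U\le6S+462V,\qquad S=\max_{n\le K}\Big|\sum_{k<n}\langle\tilde D_k,\xi_k\rangle\Big| .
\end{equation}
We write $\tilde D_k=\tilde D_{k-J}+(\tilde D_k-\tilde D_{k-J})$ and treat the two parts separately.

Within each residue class of $k$ modulo $J+1$, the terms $\langle\tilde D_{k-J},\xi_k\rangle$ are martingale differences. Their square function is at most $\sqrt{UV}$. The Burkholder--Davis--Gundy inequality with exponent $q/2\ge1$ bounds their contribution to $\|S\|_{q/2}$ by $C_q\|U\|_{q/2}^{1/2}\|V\|_{q/2}^{1/2}$.

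For the second part, \eqref{eq:step} gives $\|\tilde D_{k+1}-\tilde D_k\|^2\le18\lambda_k\|D_k\|^2+4v_k$ when $k+1<N$. The only other nonzero increment has norm $\|D_{N-1}\|$. So the squared increments sum to at most $18U+4V$, and by the Cauchy--Schwarz inequality,
\[
 \sum_{k<K}\|\tilde D_k-\tilde D_{k-J}\|\,\|\xi_k\|\le J\sqrt{(18U+4V)V}.
\]
Inserting both estimates into \eqref{eq:U} yields $\|U\|_{q/2}\le C_q\big(\|U\|_{q/2}^{1/2}\|V\|_{q/2}^{1/2}+\|V\|_{q/2}\big)$. As $\|U\|_{q/2}$ is finite, the claim follows.
\end{proof}

Let $P^\theta$ be the path law of $y^\theta$. Part (i) of the next lemma is standard; see \cite{SDME,CCL}.

\begin{lem}[Change of measure]\label{lem:girs}
Let $Z$ solve \eqref{eq:shadow} for some progressively measurable $u$ with $\E\mathcal E<\infty$, and let $Q$ be its path law.
\begin{enumerate}
\item[(i)] $\KL(Q\|P^\theta)\le\KL(\Law(Z_0)\|\nu_0)+\frac12\E\mathcal E$.
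\item[(ii)] If $Z_0\sim\nu_0$, then $Q(B)\le2P^\theta(B)+C_q\E\mathcal E^{q/2}$ for all measurable $B$ and all $q\ge2$.
\end{enumerate}
\end{lem}
\begin{proof}
By the chain rule we may assume $Z_0\sim\nu_0$ in (i) as well. For $n>0$, let $u^n$ be $u$ switched off once $\int_0^t\|u\|^2$ reaches $n$. Let $Z^n$ be the corresponding solution, so that $Z^n=Z$ on $\{\mathcal E<n\}$. Put
\[
 G_n=\exp\Big(-\int_0^T\langle u^n_t,\d W_t\rangle-\frac12\int_0^T\|u^n_t\|^2\d t\Big).
\]
By Girsanov's theorem and uniqueness for \eqref{eq:learned}, $Z^n$ has law $P^\theta$ under $G_n\cdot\P$. Data processing gives $\KL(\Law(Z^n)\|P^\theta)\le-\E\log G_n\le\frac12\E\mathcal E$. Letting $n\to\infty$ and using lower semicontinuity proves (i).

For (ii), take $n=1/4$. Then
\[
 Q(B)\le\P(\mathcal E\ge\tfrac14)+\P(G_n<\tfrac12)+2\E\big[G_n\mathbf 1_{\{Z^n\in B\}}\big],
\]
and the last term equals $2P^\theta(B)$. The event $G_n<1/2$ forces $\int\langle u^n,\d W\rangle>\log2-\frac18>\frac12$. The Markov and Burkholder--Davis--Gundy inequalities bound both probabilities by $C_q\E\mathcal E^{q/2}$.
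\end{proof}

We use Liu's transport-variance inequality \cite{Liu}: for every probability density $\varrho$ with respect to $\pi$,
\begin{equation}\label{eq:liu}
 \W_2(\varrho\pi,\pi)^2\le2C_P(\pi)\Var_\pi\varrho .
\end{equation}
No smoothness of $\pi$ is needed here. Convolving both measures with $\mathcal N(0,tI_d)$ increases $C_P(\pi)$ by at most $t$ and does not increase the variance term, and one can let $t\to0$.

\begin{lem}[Transport]\label{lem:transport}
Let $\nu,\pi$ be probability measures on $\R^d$ with $\nu(B)\le8\pi(B)+\omega$ for all Borel sets $B$. Then their images under $\Pi_r$ satisfy
\[
 \W_2(\Pi_r\nu,\Pi_r\pi)\le11\sqrt{C_P(\pi)}\,H(\nu,\pi)+3r\sqrt\omega .
\]
\end{lem}
\begin{proof}
Let $\varrho$ be the density of the absolutely continuous part of $\nu$, and put $\omega'=1-\int(\varrho\wedge8)\d\pi$. Taking for $B$ the union of $\{\varrho>8\}$ and a $\pi$-null set that carries the singular part shows $\omega'\le\omega$. If $\omega'>1/2$, the squared distance is at most $4r^2\le8r^2\omega$, and we are done.

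Otherwise let $\bar\varrho=(\varrho\wedge8)/(1-\omega')$. Since $|\varrho\wedge8-1|\le(\sqrt8+1)|\sqrt\varrho-1|$, we have
\[
 \Var_\pi\bar\varrho\le4\int(\varrho\wedge8-1)^2\d\pi\le60H(\nu,\pi)^2 .
\]
The measure $\nu$ is a mixture of $\bar\varrho\pi$, with weight $1-\omega'$, and another probability measure. The map $\Pi_r$ is $1$-Lipschitz and its range has diameter $2r$. Convexity of $\W_2^2$ and \eqref{eq:liu} therefore give $\W_2(\Pi_r\nu,\Pi_r\pi)^2\le120C_P(\pi)H(\nu,\pi)^2+4r^2\omega$.
\end{proof}

\subsection{Conclusion of the Proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $P$ be the path law of the true reverse process and $Q$ that of the shadow. Equation \eqref{eq:true} has the form \eqref{eq:shadow} with $u=\bar g\,(s-s_\theta)$. So Lemma~\ref{lem:girs}(i) gives $H(P,P^\theta)\le\delta$. Applied to the shadow, together with Lemma~\ref{lem:shadow}, it gives $H(Q,P^\theta)\le C\D_2$. Hence
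\begin{equation}\label{eq:H}
 H(Q,P)\le C\D_2+\delta .
\end{equation}
The inequality $a^2\le2b^2+2(a-b)^2$, applied to square roots of densities, shows that any two laws satisfy
\begin{equation}\label{eq:dom}
 \nu(B)\le2\pi(B)+2H(\nu,\pi)^2 .
\end{equation}
We apply this to $P^\theta$ and $P$ and combine it with Lemmas~\ref{lem:girs}(ii) and~\ref{lem:shadow}. This gives
\begin{equation}\label{eq:QP}
 Q(B)\le4P(B)+\omega\quad\text{for all }B,\qquad\omega:=4\delta^2+C_q\D_q^q .
\end{equation}

If $N<K$, then $\|\bar y_N\|>R$. So either $\|D_N\|>R/2$ or $\max_k\|Z_{t_k}\|>R/2$. By Lemma~\ref{lem:shadow}, the condition $R\sqrt\kappa\ge1$ and \eqref{eq:QP},
\begin{equation}\label{eq:exit}
 \P(N<K)\le C_q\D_q^q+4\pi_R+4\delta^2 .
\end{equation}
Moreover,
\begin{equation}\label{eq:final}
 \|\Pi_r\bar y_K-\Pi_rZ_T\|\le\max_{k\le N}\|D_k\|+2r\mathbf 1_{\{N<K\}},\qquad\W_2(\Pi_rp_0,p_0)\le\Theta_r .
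\end{equation}
Let $\nu=\Law(Z_T)$. The bounds \eqref{eq:H} and \eqref{eq:QP} pass to the terminal marginals $\nu$ and $p_0$.

For (b), Lemma~\ref{lem:transport} gives $\W_2(\Pi_r\nu,\Pi_rp_0)\le11\sqrt{C_P}(C\D_2+\delta)+3r\sqrt\omega$. We add the terms from \eqref{eq:final} and estimate them in $L_2$ by Lemma~\ref{lem:shadow} and \eqref{eq:exit}.

For (a), we use $\W_1(\Pi_r\nu,\Pi_rp_0)\le2rH(\nu,p_0)$ instead. Since a probability is at most one, \eqref{eq:exit} with $q=2$ gives $\P(N<K)\le C(\D_2+\delta+\pi_R)$. Taking expectations in \eqref{eq:final} finishes the proof.

For the extension in Remark~\ref{rem:diss}, \eqref{eq:dom} gives $p_0(B)\le2\tilde p(B)+2H(p_0,\tilde p)^2$. Hence $\nu(B)\le8\tilde p(B)+\omega+8H(p_0,\tilde p)^2$. Now apply Lemma~\ref{lem:transport} with $\pi=\tilde p$, once to $\nu$ and once to $p_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
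We may assume $\kappa\ge1$. The Poincar\'e inequality implies exponential concentration \cite[Section 4.4]{BGL}:
\begin{equation}\label{eq:conc}
 \P(\|x_0\|>m+t)\le3e^{-t/\sqrt{C_P}}\qquad(t\ge0).
\end{equation}
Thus $\P(\|x_0\|>r)\le3\zeta^2$ and, by integration, $\Theta_r^2\le6C_P\zeta^2$. Since $f\ge0$, we have $a_\tau\le1$ and $\sigma_\tau\le M_g\sqrt T$. Gaussian concentration for $x_\tau-a_\tau x_0$ and a union bound over the grid give $\pi_R\le4\zeta^2$. Local order $\gamma$ gives
\[
 \D_2^2\le T\big(\kappa+\sup g^{-2}\big)\Poly(T,R)\,h^{2\gamma}.
\]
Apply Theorem~\ref{thm:main}(b) with $q=2$, and use \eqref{eq:delta} and $1+\sqrt{C_P}\le r$. For the stated parameters, $r$ and $R$ are polylogarithmic in $1/\zeta$. Replacing $\zeta$ by $\zeta/\operatorname{polylog}(1/\zeta)$ yields the complexity.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower} and Proposition~\ref{prop:proj}}
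The first proof linearizes $\W_2$ in the manner of Otto and Villani \cite{OV}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The test function.} Since $M<C_P$, there are $\varphi\in C_c^\infty(\R^d)$ and $\ell>\|\nabla\varphi(x_0)\|_2$ with $\Var\varphi(x_0)>M\ell^2$. Let $y$ solve \eqref{eq:true} from $y_0\sim p_T$. Put $\psi(t,x)=\E[\varphi(x_0)\mid x_{T-t}=x]$. For $t<T$ this is a ratio of Gaussian convolutions, hence smooth. The bounded martingale $\psi(t,y_t)$ converges to $\varphi(y_T)$ in $L_2$, so It\^o's formula gives
\begin{equation}\label{eq:mart}
 \varphi(y_T)=\psi(0,y_0)+\sqrt2\int_0^T\langle\nabla\psi(t,y_t),\d W_t\rangle .
\end{equation}
For vector fields, write $(v,v')_*=\int_0^T\E\langle v(t,y_t),v'(t,y_t)\rangle\d t$, with norm $\|v\|_*$. By \eqref{eq:mart},
\[
 2\|\nabla\psi\|_*^2=\Var\varphi(x_0)-\Var\psi(0,y_0).
\]
Pinsker's inequality bounds the last variance by $2\|\varphi\|_\infty^2$ times the mutual information of $x_0$ and $x_T$. That information is at most $m^2a_T^2/(2\sigma_T^2)$, which tends to zero. So $2\|\nabla\psi\|_*^2>M\ell^2$ for all large $T$. Fix such a $T$. By density, there is a field $v\in C_c^\infty((0,T)\times\R^d;\R^d)$ with
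\begin{equation}\label{eq:v}
 \sqrt2\,(v,\nabla\psi)_*>\sqrt M\,\ell\,\|v\|_*>0 .
\end{equation}

\emph{The scheme.} Let $z$ solve $\d z_t=(\mu+h^\gamma v)(t,z_t)\d t+\sqrt2\d W_t$ with $z_0=y_0$, and put $\bar y_k=z_{t_k}$. This is a one-step method. Gronwall's inequality gives, with deterministic constants,
\[
 \sup_t\|z_t-y_t\|=O(h^\gamma),\qquad\rho_k=h^\gamma\int_{t_k}^{t_{k+1}}v(t,z_t)\d t+O(h^{\gamma+2}).
\]
Take $\xi_k=0$ and $b_k=\rho_k$. As $\eta_k=2h$, we get $\D_q=O(h^\gamma)$ for all $q$. By the Cauchy--Schwarz inequality on each step,
\begin{equation}\label{eq:Dupper}
 \limsup_{h\to0}h^{-\gamma}\D_2\le\|v\|_*/\sqrt2 .
\end{equation}

\emph{The error.} As $v$ is bounded, Girsanov's theorem, \eqref{eq:mart} and the It\^o isometry give
\[
 \E\varphi(\bar y_K)-\E\varphi(y_T)=\frac{h^\gamma}{\sqrt2}\,\E\Big[\varphi(y_T)\int_0^T\langle v(t,y_t),\d W_t\rangle\Big]+O(h^{2\gamma})=h^\gamma(v,\nabla\psi)_*+O(h^{2\gamma}).
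\]
Choose $r_0$ such that the open ball of radius $r_0$ contains the support of $\varphi$. Then $\varphi\circ\Pi_r=\varphi$ for $r\ge r_0$. Let $w=\W_2(\Law(\Pi_r\bar y_K),p_0)$. Taylor's formula along an optimal coupling bounds the left-hand side above by $\ell w+\frac12\|\nabla^2\varphi\|_\infty w^2$. Hence, uniformly in $r\ge r_0$,
\[
 w\ge h^\gamma\big((v,\nabla\psi)_*/\ell-o(1)\big).
\]
Together with \eqref{eq:v} and \eqref{eq:Dupper}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:proj}]
Here $s(\tau,x)=-x$. Let $\chi$ be a mollification of $(x-\frac12)_+$ with $(x-1)_+\le\chi(x)\le x_+$, $0\le\chi'\le1$ and $\chi''$ compactly supported. Put $s_\theta(x)=-x+\chi(x-a)$. This function is $1$-Lipschitz, and its score error is at most $\varepsilon$ once $a>0$ is large. All coefficient functions are Lipschitz and independent of time, and $B_{\rm init}(T)\le e^{-2T}$.

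The drift satisfies $\mu(x)=-x+2\chi(x-a)\ge x-(2a+2)$. Variation of constants gives
\[
 y^\theta_T-(2a+2)\ge e^T\big(\Gamma-(2a+2)\big),\qquad\Gamma=y^\theta_0+\sqrt2\int_0^Te^{-t}\d W_t .
\]
For $T\ge1$, the variable $\Gamma$ is a centered Gaussian with variance at least one. Hence
\[
 \P(y^\theta_T\ge e^T)\ge\P(\mathcal N(0,1)\ge2a+3)=:c^2 ,
\]
and $\W_2(\Law(y^\theta_T),p_0)\ge\|y^\theta_T\|_2-1\ge ce^T-1$. Every IGSS converges to $y^\theta_T$ in $L_2$ as $h\to0$ \cite[Appendix B]{PTW}, so it inherits this bound in the limit.
\end{proof}

\section{Proving the Local Orders in Section~\ref{sec:schemes}}
\begin{proof}[Proof of Theorem~\ref{thm:igss}]
Subtract the It\^o--Taylor expansion of $X^k$ \cite[Theorem 5.5.1]{KP} from the scheme:
\[
 \rho_k=\sum_{\alpha\in\mathcal A_\gamma,\ l(\alpha)\ge1}I_\alpha\big[g_{\alpha,k}-f_\alpha(t_k,\bar y_k)\big]-\sum_{\alpha\in\mathcal B_\gamma}I_\alpha\big[f_\alpha(\cdot,X^k)\big]+R^M_k+R^D_k .
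\]
Multiply by the $\F_{t_k}$-measurable indicator of $\{\|\bar y_k\|\le R\}$. Let $\xi_k$ collect $R^M_k$ and the terms with $l\ne n$, and let $b_k$ collect the rest. Every term of $\xi_k$ is centered given $\F_{t_k}$, so the lag is zero.

The It\^o isometry and Minkowski's inequality give $\|I_\alpha[F]\|_2\le h^{(l+n)/2}\sup_t\|F_t\|_2$. By \eqref{eq:igss}, the terms of the first sum are therefore at most $\Poly(T,R)h^{\gamma+1/2}$ if $l\ne n$, and at most $\Poly(T,R)h^{\gamma+1}$ if $l=n$.

For $h\le1$ with $\kappa M_g^2h\le1$, Gronwall's inequality gives $\sup_t\|X^k_t\mathbf 1_{\{\|\bar y_k\|\le R\}}\|_2\le\Poly(T,R)$. Every $\alpha\in\mathcal B_\gamma$ has $l+n\ge2\gamma+1$, and it has $l\ge\gamma+1$ if $l=n$. So the second sum obeys the same bounds. The number of terms is polynomial in $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sra}]
We localize the expansion used in \cite[proof of Theorem 3.4]{PTW}. Condition on $\F_{t_k}$ and assume $\|\bar y_k\|\le R$. Write $O_j$ for a random vector whose conditional $L_q$ norm is at most $\Poly(T,R)h^j$ for each fixed $q$. Then $\Delta W$ and $Y$ are $O_{1/2}$, and $Y\sim\mathcal N(0,\frac h3I_d)$. Assumption~\ref{ass:smooth} bounds $\bar g'$ and $\bar g''$. Below, functions without arguments are evaluated at $(t_k,\bar y_k)$.

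Induction over the stages gives $H_i-\bar y_k=c_ih\mu+(Be)_i\bar gY+O_{3/2}$. Taylor's formula then gives
\[
 \mu(t_k+c_ih,H_i)=\mu+(Be)_i\,\bar g\,D\mu\,Y+c_ih(\partial_t\mu+D\mu\,\mu)+\tfrac12(Be)_i^2\,\bar g^2D^2\mu[Y,Y]+O_{3/2}.
\]
Expanding $\bar g$ as well and using \eqref{eq:oc}, we obtain
\begin{align*}
 \bar y_{k+1}=\bar y_k&+h\mu+\bar g\Delta W+h\bar g\,D\mu\,Y+h\bar g'(\Delta W-Y)\\
 &+\tfrac{h^2}2(\partial_t\mu+D\mu\,\mu)+\tfrac{3h}4\bar g^2D^2\mu[Y,Y]+O_{5/2}.
\end{align*}
The term $\frac{3h}4\bar g^2D^2\mu[Y,Y]$ is $O_2$, and its conditional mean is $\frac{h^2}4\bar g^2\sum_iD^2\mu[e_i,e_i]$. Replacing the term by this mean and dropping $O_{5/2}$ leaves exactly the It\^o--Taylor step of order $3/2$. Thus \eqref{eq:igss} holds on the ball with $g_{\alpha,k}=f_\alpha(t_k,\bar y_k)$, a centered $R^M_k=O_2$ and $R^D_k=O_{5/2}$. Theorem~\ref{thm:igss} completes the proof.
\end{proof}

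\end{document}
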